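# The Storage Cost of Correcting ℓ₂-Regularized Cross-Entropy Heads in Gaussian Class-Incremental Learning: Hidden Graphs, Lower Bounds, and an Exact Fix

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian features with shared covariance, softmax heads trained one task at a time can be made Bayes-optimal with $d+1$ extra scalars per task, in the limit of vanishing weight decay. We determine what replaces $d+1$ at a fixed weight decay $\lambda>0$, for population heads with $C$ classes per task in dimension $d\ge C$.

For every $\lambda$ and all large $C$, we construct $2^{\Omega(C^2)}$ isotropic tasks that have exactly the same head, no two of them translates of each other. When $\lambda$ is a prescribed, exponentially small (in $C$) multiple of the noise variance, this forces every post-hoc correction to store $\Omega(d+C^2)$ bits per task or do little better than guessing the task, although the Bayes error is near zero. The bound is tight up to a logarithmic factor.

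For every $\lambda$, every known isotropic covariance and $C\ge4$, exact correction from continuous statistics by a locally Lipschitz formula takes $d+C^2/2+O(C)$ scalars per task. We prove both directions. If the covariance is discarded and $d$ exceeds the total class count $N$, exact correction from continuous statistics needs at least $(N-1)(d-N)$ scalars in all.

## 1 Introduction

A common recipe for class-incremental learning freezes a pretrained backbone and fits a softmax head to each task in turn. Khademi Nori and Wang [2026] showed that, for Gaussian features with shared covariance $\Sigma$, these heads miss the Bayes rule by one offset per task. Their *post-hoc de-centering* removes the offset with $d+1$ stored scalars per task.

That guarantee concerns the limit $\lambda\to0^+$. At $\lambda=10^{-4}$ they report mixed results, even after rescaling each task. One might hope that a better formula with a few more scalars would be exact at the weight decay actually used. We show that the worst-case cost is quadratic in the number of classes per task.

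The reason is that a regularized head does not determine the geometry of its task. Two classes receive a small weight difference when they are close. They also receive one when they are so far apart that a small weight separates them. Our main construction makes this choice independently for a constant fraction of all class pairs and keeps the head exactly fixed. A whole graph on the classes is then invisible to the head (Theorem 3.2).

Table 1 lists the storage bounds. The lower bounds cover decoders that are nonlinear and that read all heads at once. The upper bounds rest on an inversion formula that reduces to de-centering at $\lambda=0$.

**Table 1:** Storage needed beside the heads at fixed $\lambda>0$, for $T$ tasks and $N=TC$ classes. Stored scalars must be continuous statistics. Stored bits are unrestricted.

| Goal | Necessary | Sufficient | Conditions |
|---|---|---|---|
| Error near Bayes, $\Sigma=\sigma^2I$ known | $\Omega(d+C^2)$ bits per task | $O((d+C^2)\log C)$ | $T$ and tolerance fixed; $d\ge C$ large; squared Mahalanobis norms $O(C)$; lower bound at a prescribed $\lambda/\sigma^2=e^{-\Theta(C)}$ |
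| Exact Bayes rule, $\Sigma=\sigma^2I$ known | $d+\frac{C(C-5)}2+1$ scalars per task | $d+\frac{C(C+1)}2$ | all $\lambda,\sigma$; $d\ge C\ge4$; locally Lipschitz decoder |
| Exact Bayes rule, $\Sigma$ discarded | $(N-1)(d-N)$ scalars in all | $N(d+1)$ | all $\lambda$; $d>N$; any decoder |

**Relation to memory bounds and data reconstruction.** Khademi Nori and Wang [2026] prove negative results for the uncorrected head and for one background-logit variant. Ours hold for every correction within a storage budget.

Knoblauch et al. [2020] and Chen et al. [2022] bound the total memory of general continual learners. Here the learner keeps, free of charge and at infinite precision, a head with as many entries as the task has parameters. A lower bound must therefore show that training itself destroys information.

Such losses are known in data reconstruction. Refael et al. [2025] preserve stationarity conditions by merging or splitting training points, including along directions outside their span. Non-uniqueness also arises when unknowns outnumber equations [arXiv:2612.09583]. Our $d$ term comes from invisible directions in the same way. The $C^2$ term comes from a square system with exponentially many solutions. The underlying two-to-one effect is familiar from the ridge filter $s\mapsto s/(s^2+\lambda)$.

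Gaussian integration by parts is a standard way to pass from class means to regularized weights [Mignacco et al., 2020, Seddik et al., 2021, Loureiro et al., 2021]. We use it in the opposite direction.

**Paper roadmap.** Section 2 defines corrections and their budgets. Section 3 describes the tasks that share a head. Section 4 states the lower bounds, and Section 5 gives the exact fix. The remaining proofs are in Sections A–E.

## 2 Setup

There are $T\ge2$ tasks with $C\ge2$ classes each, and all $N=TC$ classes are equally likely. A classifier must name both the task and the class.

**Assumption 2.1 (Gaussian features).** Class $r$ of task $t$ has features $\mathcal N(\mu_r^{(t)},\Sigma)$ in $\mathbb R^d$, with one covariance $\Sigma\succ0$ for all classes.

We identify a task with the matrix $M\in\mathbb R^{C\times d}$ whose rows are its means, and write $\bar\mu$ for their average. Let $\mathbb E_r$ denote expectation under class $r$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/C$. Vectors in $\mathbb R^C$ and rows of $C\times C$ matrices are padded with zeros when used in $\mathbb R^d$.

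**Definition 2.2 (Population head).** For $\lambda>0$, the head $\theta_\lambda(M)=(W,b)$ is the unique minimizer of
$$\frac1C\sum_r\mathbb E_r[-\log p_r]+\frac\lambda2\big(\|W\|_F^2+\|b\|^2\big),\qquad p=\operatorname{softmax}(Wx+b).\tag{1}$$

This is the CF-optimal head of Khademi Nori and Wang [2026, Definition 2.4], before $\lambda$ is sent to zero.

**Definition 2.3 (Post-hoc correction).** An encoder writes *notes* at training time. A decoder receives the notes, all $T$ heads, $\lambda$ and, unless stated otherwise, $\Sigma$. It returns a classifier.

- In a *$k$-bit correction*, the notes total $kT$ bits. They may be any function of all tasks and of a random seed shared with the decoder.
- In a *$k$-scalar correction*, the note of task $t$ is a continuous function of $(M^{(t)},\Sigma)$ with values in $\mathbb R^k$.

A scalar correction is *exact* if it always returns the Bayes discriminators between all pairs of classes. Their weight parts are $\Sigma^{-1}(\mu_j-\mu_l)$. It is *stable* if this output is locally Lipschitz in the heads and notes.

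In these terms, de-centering is a stable exact $(d+1)$-scalar correction at $\lambda=0^+$, and its decoder does not need $\Sigma$. It stores $\Sigma^{-1}\bar\mu$ and $\bar S=\frac1C\sum_r\mu_r^\top\Sigma^{-1}\mu_r$.

## 3 The Balance Equation and the Hidden Graph

For a task $M$ and any candidate head $(W,b)$, define
$$Q_{rs}=\mathbb E_r[p_s],\qquad\Lambda=I-Q,\qquad D(p)=\operatorname{diag}(p)-pp^\top,\qquad H=\sum_r\mathbb E_r[D(p)].$$
Thus $Q$ is the soft confusion matrix within the task.

**Lemma 3.1 (Balance equation).** *Under Assumption 2.1, $(W,b)=\theta_\lambda(M)$ if and only if*
$$\Lambda^\top M-HW\Sigma=C\lambda W,\qquad\Lambda^\top\mathbf 1=C\lambda b.\tag{2}$$
*The map $\theta_\lambda$ is smooth, and every head has $\mathbf 1^\top W=0$ and $\mathbf 1^\top b=0$. If $b=0$ and $Wv=0$, the translated task $M+\mathbf 1v^\top$ has the same head.*

For a given task, (2) has exactly one solution $(W,b)$. For a given head, it can have very many solutions $M$.

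**Theorem 3.2 (Hidden-graph construction).** *Let $0<\delta\le10^{-3}$, $d\ge C\ge1/\delta$, $\beta\ge1/\delta$, $m=\beta C$ and $0<\omega\le\sqrt{\delta m}$. Let $\Sigma=\sigma^2I$, where*
$$\lambda/\sigma^2=m\,\omega^{-2}e^{\omega^2-m}.\tag{3}$$
*For every graph $F$ on $\{1,\dots,C\}$ of maximum degree at most $\delta C$, there is a matrix $y\in\mathbb R^{C\times C}$ with zero diagonal and rows $y_r$ such that*
$$|y_{rs}-\beta|\le50\delta\beta\ \text{ if }\{r,s\}\in F,\qquad|y_{rs}|\le20\delta\ \text{ otherwise},\tag{4}$$
*and the task with means $\mu_r=\frac\sigma\omega(me_r-\Pi y_r)$ has head exactly*
$$W=\tfrac\omega\sigma\Pi,\qquad b=0.$$

Mechanism: put $z=y/\beta$. Up to an error $O(\delta)$, entry $(r,s)$ of (2) reads $e^{-\beta z_{sr}}+z_{rs}=1$. Each pair of classes can take the root $0$ or the root near $1$. A topological argument turns each sufficiently sparse pattern of choices into an exact solution (Section B).

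**Corollary 3.3 (Size of a fibre).** *For all $\lambda,\sigma>0$ and $d\ge C\ge1000$, at least $2^{C\lfloor C/2000\rfloor}$ tasks with covariance $\sigma^2I$ share one head, and no two of them are translates.*

The common head is the regular simplex associated with neural collapse [Papyan et al., 2020]. A perfectly symmetric head therefore does not certify symmetric class means.

## 4 Lower Bounds on Post-Hoc Correction

We begin with a small example that defeats every use of the statistics kept by de-centering.

**Theorem 4.1 (Rectangle construction).** *Let $T\ge2$, $\varepsilon>0$, $d=T$, $C=2^T$ and $\Sigma=I$. For all sufficiently small $\lambda>0$, there are $T$ tasks with joint Bayes error at most $\varepsilon$ whose heads, centroids and values of $\bar S$ all coincide. Any decoder given only these has error at least $1-1/T$ for some ordering of the tasks.*

For $T=2$, the tasks are a rectangle in the plane and its reflection in the diagonal. This is consistent with the exactness of de-centering, which fixes the tasks before letting $\lambda\to0$. The example shows that no formula in the same statistics converges uniformly over tasks.

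A few more bits would tell these rectangles apart. Hidden graphs resist any note of size $o(C^2)$.

**Theorem 4.2 (Bit lower bound).** *Let $T\ge2$ and $0<\varepsilon<1/2$. Put*
$$L=16\ln(4T/\varepsilon),\qquad\delta=\frac{\varepsilon}{1000L},\qquad c=\frac{\varepsilon^2\delta^2}8.$$
*There is $C_0=C_0(T,\varepsilon)$ with the following property. Let $d\ge C\ge C_0$ and $\Sigma=\sigma^2I$, with $\lambda/\sigma^2=\delta^{-1}e^{-(1/\delta-1)C}$. Then there is a distribution over $T$-task configurations such that:*

1. *all tasks have one fixed head, and all means satisfy $\|\mu\|^2/\sigma^2\le4C/\delta^2$;*
2. *the expected Bayes error is at most $\varepsilon$;*
3. *every $k$-bit correction with $k\le c(d+C^2)$ has expected error at least $1-1/T-\varepsilon$.*

The error $1-1/T$ is that of a learner who knows the class index and guesses the task. For $d=C$, writing down the means from scratch takes only $O(C^2\log C)$ bits per task. On these instances, exact knowledge of the head saves at most a logarithmic factor.

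The next bound holds at every weight decay and noise level, and its leading constant is sharp.

**Theorem 4.3 (Scalar lower bound).** *Let $\lambda,\sigma>0$, $\Sigma=\sigma^2I$ and $d\ge C\ge4$. Put $k_*=d+C(C-5)/2+1$. There are a regular simplex task $M_0$ and a constant $K$ with the following property. For every continuous $\nu:\mathbb R^{C\times d}\to\mathbb R^k$ with $k<k_*$ and every $\tau\in(0,1]$, some $V$ with $\|V\|_F=\tau$ satisfies*
$$\nu(M_0+V)=\nu(M_0-V),\qquad\|\theta_\lambda(M_0+V)-\theta_\lambda(M_0-V)\|\le K\tau^3.\tag{5}$$
*Hence every stable exact $k$-scalar correction has $k\ge k_*$.*

Below $k_*$, a worst-case perturbation of the head of size $\zeta$ forces every decoder to err by order $\zeta^{1/3}$ in some discriminator. Once $C\ge6$, this covers de-centering with or without a continuous per-task scale.

So far the decoder has been given $\Sigma$. De-centering does without it, but at positive weight decay that saving is lost.

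**Theorem 4.4 (Discarded covariance).** *Let $\lambda>0$ and $d>N$. If the decoder is not given $\Sigma$, every exact $k$-scalar correction, stable or not, has $kT\ge(N-1)(d-N)$. This holds even if $\Sigma$ is confined to an arbitrarily small neighbourhood of $I$.*

Storing a separate Bayes head takes $N(d+1)$ scalars, so the bound is asymptotically sharp when $1\ll N\ll d$. For ten tasks of ten classes with $d=768$, it requires 66,132 scalars. De-centering stores 7,690, and the heads themselves have 76,900 entries.

## 5 An Exact Fix at Every Weight Decay

Once $Q$ and $H$ are known, (2) is linear in the means. It therefore suffices to store enough to compute these two matrices.

**Definition 5.1 (Confusion inversion).** For each task, store $\bar\mu$ and $Z=(M-\mathbf 1\bar\mu^\top)W^\top$. The rows and columns of $Z$ sum to zero, so $(C-1)^2$ entries determine it. At evaluation, compute $Q$ and $H$ from the logit laws $\mathcal N(Z_r+W\bar\mu+b,\ W\Sigma W^\top)$, where $Z_r$ is row $r$ of $Z$. Set
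$$\widehat M=\Big(\Lambda^\top+\tfrac1C\mathbf 1\mathbf 1^\top\Big)^{-1}\big(C\lambda W+HW\Sigma+\mathbf 1\bar\mu^\top\big),\tag{6}$$
and return the Bayes rule for the recovered means.

**Theorem 5.2 (Exactness of the fix).** *Under Assumption 2.1, with $\lambda>0$ and $\Sigma$ known, $\widehat M=M$. Confusion inversion is a stable exact correction with $d+(C-1)^2$ scalars. If $\Sigma=\sigma^2I$, there is also one with $d+C(C+1)/2$ scalars.*

*Proof.* Suppose $(\Lambda^\top+\mathbf 1\mathbf 1^\top/C)v=0$. Since $\Lambda\mathbf 1=0$, multiplying by $\mathbf 1^\top$ gives $\mathbf 1^\top v=0$, and hence $Q^\top v=v$. The stochastic matrix $Q$ has positive entries. By Perron–Frobenius, $v$ is a multiple of a positive vector, so $v=0$. The inverse in (6) therefore exists.

Adding $\mathbf 1\mathbf 1^\top M/C=\mathbf 1\bar\mu^\top$ to (2) gives $\widehat M=M$. Writing the logits as $Z_r+W\bar\mu+b+W\Sigma^{1/2}\xi$, with $\xi$ standard normal, shows that the decoder is smooth.

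Now let $\Sigma=\sigma^2I$. Evaluated at $\theta_\lambda(M)$, the matrices $Q$ and $H$ are smooth functions of $M$ that are invariant under $M\mapsto MO$ for orthogonal $O$. Schwarz [1975] proved that every smooth invariant of a compact linear group is a smooth function of generators of its polynomial invariants. Here the entries of $MM^\top$ are such generators [Weyl, 1939]. So it suffices to store $MM^\top$ and $\bar\mu$. □

At $\lambda=0^+$, $p$ is the true posterior and $H=\Lambda=\Lambda^\top$. Then (6) becomes $M=W\Sigma+\mathbf 1\bar\mu^\top$, which is the weight correction of de-centering.

**Corollary 5.3 (The scalar cost).** *For every $\lambda>0$, known $\Sigma=\sigma^2I$ and $d\ge C\ge4$, the least $k$ that admits a stable exact $k$-scalar correction is $d+C^2/2+O(C)$.*

For $C=100$ and $d=768$, this number lies between 5,519 and 5,818. At $\lambda=0^+$, 769 scalars suffice.

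**Corollary 5.4 (The bit cost).** *Let $\lambda>0$ and let $\Sigma$ be known. If all means have Mahalanobis norm at most $B$, then $O((d+C^2)\log(2+B/\varepsilon))$ bits per task give error within $\varepsilon$ of the Bayes error.*

*Proof.* Use the Mahalanobis inner product. The decoder knows the span $\mathcal S$ of the rows of $W$ and $W\Sigma$, which has dimension at most $2C$. By (6), every mean lies in $\mathcal S+\mathbb R\bar\mu$. Write $\mu_r=s_r+\alpha_rv$, where $s_r\in\mathcal S$, $v\perp\mathcal S$, $\|v\|\le1$ and $\|s_r\|,|\alpha_r|\le B$.

Round $v$ to accuracy $\varepsilon/(3B)$, and each $s_r$ and $\alpha_r$ to accuracy $\varepsilon/3$, using nets of the corresponding balls. This takes the stated number of bits and moves each mean by at most $\varepsilon$. Each class law moves by at most $\varepsilon/2$ in total variation, so the Bayes rule of the rounded model loses at most $\varepsilon$. □

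With $B^2=O(C)$, this matches Theorem 4.2 up to a factor $\log C$, for fixed $T$ and $\varepsilon$.

## Discussion

With vanishing weight decay, a head loses only the location of its task. With positive weight decay it can also lose much of the task's shape. In the worst case, a stable exact correction must store about one number per pair of classes, as many as the task's table of distances. Keeping the class means, as streaming LDA does [Hayes and Kanan, 2020], avoids this loss.

## Limitations

**Scope.** The lower bounds are worst-case statements about population heads, with $\lambda$ fixed before the tasks are chosen. They do not cover empirical heads, a weight decay adapted to each task, or other losses. No experiments are reported, and we do not claim that these configurations occur in benchmarks.

**Assumptions.** The constants in Theorems 3.2 and 4.2 are not optimized, and $C_0$ is very large. Theorem 4.2 needs an exponentially small $\lambda/\sigma^2$. Corollary 3.3 and Theorems 4.3 and 4.4 do not, though the means in the first two may be very far apart.

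**Boundary.** The bit cost remains open when $\sigma^2/\lambda$ and the Mahalanobis norms are both polynomial in $C$. For general known covariances, the worst-case coefficient of $C^2$ in the scalar cost is only shown to lie between $1/2$ and $1$.

## A Standard tools and the balance equation

Throughout, $\xi$ is a standard normal vector. We use the following results.

- **Poincaré–Miranda** [Kulpa, 1997]. A continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is positive on one of the two $i$th faces and negative on the other.
- **Borsuk–Ulam.** A continuous map from a sphere in $\mathbb R^n$ to $\mathbb R^k$, with $k<n$, takes equal values at some antipodal pair.
- **Shearer's inequality** [Chung et al., 1986]. If each coordinate of $X$ lies in exactly $j$ of the subvectors $X_\alpha$, their entropies sum to at least $j$ times that of $X$. If the coordinates are independent, applying this conditionally on $S$ gives $\sum_\alpha I(S;X_\alpha)\le jI(S;X)$.
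- **Gaussian bounds.** Two identity-covariance Gaussians with means at distance $\Delta$ are within $\Delta/2$ in total variation. The nearest-mean test between them errs with probability at most $e^{-\Delta^2/8}$.

*Proof of Lemma 3.1.* Objective (1) is smooth and strongly convex. Its minimizer is characterized by
$$\sum_r\mathbb E_r[(e_r-p)x^\top]=C\lambda W,\qquad\sum_r\mathbb E_r[e_r-p]=C\lambda b,\tag{7}$$
and is smooth in $M$ by the implicit function theorem. Gaussian integration by parts gives $\mathbb E_r[p(x-\mu_r)^\top]=\mathbb E_r[D(p)]W\Sigma$, which turns (7) into (2).

The zero sums follow from $\mathbf 1^\top(e_r-p)=0$. A translation with $Wv=0$ leaves $Q$ and $H$ unchanged. It adds $\Lambda^\top\mathbf 1v^\top=C\lambda bv^\top$ to the left side of the first equation in (2), and this vanishes when $b=0$. □

**Lemma A.1 (Simplex tasks).** *Let $d\ge C$, $\Sigma=\sigma^2I$ and $M=a\Pi$ with $a\ge0$. The head is $(w\Pi,0)$ for a scalar $w$, and $\Lambda=Cq\Pi$ for some $q>0$. Moreover, $w=0$ exactly when $a=0$. As $a\to\infty$, we have $w\to0$ and $wa\to\infty$.*

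*Proof.* The minimizer is unique, so it is invariant under permuting the classes together with the first $C$ coordinates. Combined with the zero sums, this gives the form of the head. By the same symmetry, all off-diagonal entries of $Q$ equal some $q$. At $W=0$ and $b=0$, equation (2) reads $\Pi M=0$.

At the trial value $w=a^{-1/2}$, the loss is at most $(C-1)e^{-\sqrt a+\sigma^2/a}$ and the penalty is $O(1/a)$. Hence the optimal loss and penalty both tend to zero. The penalty gives $w\to0$. By Jensen's inequality the loss is at least $\log(1+(C-1)e^{-wa})$, which gives $wa\to\infty$. □

## B Proof of Theorem 3.2: the hidden graph

Let $y$ range over the box (4), which has $C(C-1)$ coordinates. Put $z=y/\beta$ and $q_0=e^{\omega^2-m}$, and let $U$ have rows $u_r=me_r-\Pi y_r$. Fix the candidate head $(\frac\omega\sigma\Pi,0)$. Under class $r$, we have $p=\operatorname{softmax}(u_r+\omega\xi)$.

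**Reduction to a square system.** Let $J=\Lambda^\top U-\omega^2H$. By (3), the balance equations are
$$J=Cmq_0\Pi,\qquad\Lambda^\top\mathbf 1=0.$$
It suffices to solve
$$\Psi_{js}:=-\frac{J_{js}}{mq_0}=1\qquad\text{for all }j\ne s.\tag{8}$$
Indeed, $\mathbf 1^\top J=0$ always holds, so (8) also determines the diagonal and gives $J=Cmq_0\Pi$. Since $U\mathbf 1=m\mathbf 1$ and $H\mathbf 1=0$, it follows that $m\Lambda^\top\mathbf 1=J\mathbf 1=0$.

**Confusion estimates.** Fix a class $r$. For $s\ne r$, let $g_s=e^{-m-y_{rs}+\omega(\xi_s-\xi_r)}$. Then
$$g_s\Big(1-\sum_{l\ne r}g_l\Big)\le p_s\le g_s,\qquad\mathbb Eg_s=q_0e^{-y_{rs}}.$$
All entries of $y$ are at least $-20\delta$. So for $s,l\ne r$, possibly equal,
$$\mathbb E[g_sg_l]\le q_0e^{-y_{rs}}e^{-m+3\omega^2+20\delta}\le q_0e^{-y_{rs}}e^{-m/2}\le\frac\delta Cq_0e^{-y_{rs}}.$$
The last step uses $e^{-m/2}\le1/m\le\delta/C$. With $f_{rs}=Q_{rs}/q_0$, we obtain
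$$(1-\delta)e^{-y_{rs}}\le f_{rs}\le e^{-y_{rs}}\le1+21\delta.\tag{9}$$
For $j\ne s$, the same estimates give
$$|H_{js}|\le Q_{js}+Q_{sj}+\sum_{r\ne j,s}\mathbb E_r[p_jp_s]\le3q_0.$$
Put $\bar f_j=\frac1C\sum_{s\ne j}f_{js}$, so that $\Lambda_{jj}=Cq_0\bar f_j$. Each vertex has at least $(1-2\delta)C$ non-neighbours other than itself. Thus (9) gives
$$1-23\delta\le\bar f_j\le1+21\delta.\tag{10}$$

**Decoupling the pairs.** Let $\bar z_r=\frac1C\sum_sz_{rs}$. Expanding $J_{js}$ and using $m=\beta C$,
$$\Psi_{js}=f_{sj}+\bar f_j(z_{js}-\bar z_j)-\frac1C\sum_{r\ne j}f_{rj}(z_{rs}-\bar z_r)+\frac{\omega^2H_{js}}{mq_0}.$$
On edges, $|z_{rs}|\le1.05$. Elsewhere, $|z_{rs}|\le20\delta^2\le0.02\delta$. Every row and column of $|z|$ therefore has average at most $1.07\delta$. Hence
$$|\Psi_{js}-f_{sj}-\bar f_jz_{js}|\le3(1.03)(1.07)\delta+3\delta\le7\delta.\tag{11}$$

**Signs on the faces.** If $\{j,s\}\notin F$, pair equation $(j,s)$ with the *transposed* variable $y_{sj}$. Here $|\bar f_jz_{js}|\le\delta$, so (9) and (11) give
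$$\begin{aligned}y_{sj}=-20\delta&\implies\Psi_{js}\ge(1-\delta)(1+20\delta)-8\delta>1,\\y_{sj}=20\delta&\implies\Psi_{js}\le1-19\delta+8\delta<1.\end{aligned}$$
If $\{j,s\}\in F$, pair equation $(j,s)$ with $y_{js}$. Here $0\le f_{sj}\le e^{-0.95\beta}\le\delta$, so (10) and (11) give
$$\begin{aligned}z_{js}=1+50\delta&\implies\Psi_{js}\ge(1-23\delta)(1+50\delta)-7\delta>1,\\z_{js}=1-50\delta&\implies\Psi_{js}\le(1+21\delta)(1-50\delta)+8\delta<1.\end{aligned}$$
The pairing is a bijection between equations and variables. The Poincaré–Miranda theorem, applied to $\Psi-1$, solves (8) in the box. □

*Proof of Corollary 3.3.* Take $\delta=10^{-3}$. The admissible pairs $(\beta,\omega)$ form a connected set. The right side of (3) tends to infinity as $\omega\to0$, and to zero as $\beta\to\infty$ with $\omega=1$. So it takes every positive value.

Apply the theorem to all edge subsets of a regular circulant graph of degree $2\lfloor C/2000\rfloor$. The quantity
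$$(e_r-e_s)^\top W(\mu_r-\mu_s)=2m+y_{rs}+y_{sr}$$
is invariant under translation, and it exceeds $2m+\beta$ exactly on the edges of $F$. □

## C Proof of Theorem 4.1: the rectangles

Index the classes by $\eta\in\{\pm1\}^T$, with means $(a_i\eta_i)_{i\le T}$ and all $a_i>0$. By uniqueness and symmetry under sign changes, the head has weights $(w_i\eta_i)_{i\le T}$ and zero biases. The softmax then factorizes over coordinates. So $w_i=w_\lambda(a_i)$, where $w_\lambda(a)$ minimizes
$$\mathbb E\log\big(1+e^{-2w(a+\xi_1)}\big)+\tfrac12C\lambda w^2.$$

The first term is strictly convex and is minimized at $w=a$. Hence $w_\lambda(a)$ is positive, is continuous in $a$, and tends to $a$ as $\lambda\to0$. For fixed $\lambda$, the trial value $w=a^{-1/2}$ shows that $w_\lambda(a)\to0$ as $a\to\infty$.

Choose $A>0$ with $2Te^{-A^2/2}\le\varepsilon$. For all small $\lambda$, we have $w_\lambda(3A)>w_\lambda(A)$. So there is $A'>3A$ with $w_\lambda(A')=w_\lambda(A)$. Give task $t$ the value $a_t=A'$, and $a_i=A$ for $i\ne t$. The heads, centroids and values of $\bar S$ then agree.

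Rounding each coordinate to the nearest of $\pm A,\pm A'$ identifies the task and the class unless some $|\xi_i|\ge A$. This has probability at most $\varepsilon$.

Finally, order the tasks uniformly at random. The decoder's input does not depend on the order. The position of a test point's task is uniform and independent of that point. The average accuracy is therefore at most $1/T$. □

## D Proof of Theorem 4.2: the bit lower bound

We need a strong data processing inequality of a standard kind, as used in distributed estimation [Braverman et al., 2016]. We include a proof. Information is measured in nats.

**Lemma D.1.** *Let $X$ be uniform on $\{\pm1\}^n$. Let $Y=\rho X+\xi$, where $0<\rho\le1$ and $\xi$ is independent of $(S,X)$. Then $I(S;Y)\le4\rho^2I(S;X)$.*

*Proof.* Condition on a value of $S$. Let $a_i=\mathbb E[X_i\mid X_{<i}]$ and $a_i'=\mathbb E[X_i\mid Y_{<i}]$. Since $a_i'=\mathbb E[a_i\mid Y_{<i}]$, we have $\mathbb E(a_i')^2\le\mathbb Ea_i^2$.

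Let $h$ be the unconditional density of $Y_i$. Given $Y_{<i}$, the density of $Y_i$ is $(1+a_i'\tanh\rho u)h(u)$. Its relative entropy to $h$ is at most its $\chi^2$-divergence, which is
$$(a_i')^2\int\tanh^2(\rho u)h(u)\,du\le(a_i')^2\rho^2(1+\rho^2)\le2\rho^2(a_i')^2.$$
By Pinsker's inequality, the law of $X_i$ given $X_{<i}$ has relative entropy at least $a_i^2/2$ to a uniform sign. Sum over $i$ with the chain rule, then average over $S$. □

**The distribution.** Apply Theorem 3.2 with $\beta=1/\delta$ and $\omega^2=C$. Then (3) is the stated value of $\lambda/\sigma^2$. From here on, measure features in units of $\sigma$. Draw the tasks independently, as follows.

*Case 1: $d\le C^2$.* For large $C$, choose an even $n\in[4L\delta^2C,5L\delta^2C]$, and note that $n\le\delta C$. Fix an $n$-regular circulant graph. Task $t$ puts independent uniform signs on its edges and hides the graph of positive edges.

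Let $X_{t,r}\in\{\pm1\}^n$ list the signs at vertex $r$, and let $A_{t,r}$ be row $r$ of the hidden graph's adjacency matrix. Define the *ideal mean*
$$\mu^*_{t,r}=(me_r-\beta\Pi A_{t,r})/\sqrt C,$$
and put $\rho=1/(2\delta\sqrt C)$. By (4), the actual mean is within
$$50\sqrt{n/C}+20\delta\le132\sqrt L\,\delta\le\varepsilon$$
of the ideal one.

*Case 2: $d>C^2$.* Put $n=d-C\ge d/2$ and $\rho^2=L/n$. Take the task that hides the empty graph, and translate it by $\rho X_t$ in the last $n$ coordinates, with $X_t$ uniform on $\{\pm1\}^n$. By Lemma 3.1, the head is unchanged. Put $X_{t,r}=X_t$, and let the ideal means be the actual ones.

In both cases, for large $C$,
$$\mu^*_{t,r}=o_r+\rho P_rX_{t,r},\qquad\tfrac12I\preceq P_r^\top P_r\preceq I,\qquad n\rho^2\ge L,\qquad\rho\le1.\tag{12}$$
Here $o_r$ and $P_r$ are nonrandom and do not depend on $t$. In Case 1, $P_r^\top P_r=I_n-\mathbf 1\mathbf 1^\top/C$.

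All actual means have norm at most $\sqrt C/\delta+1.05/\delta+\sqrt L\le2\sqrt C/\delta$. This proves (1) of the theorem. Drawing the test point around the ideal mean instead of the actual one changes any error probability by at most $\varepsilon/2$.

**The Bayes error.** Classify an ideal test point by the nearest ideal mean.

First consider two classes with the same index $r$ in different tasks. By (12), their squared distance is at least $2\rho^2$ times the Hamming distance between their sign vectors. The expected pairwise error is therefore at most
$$\Big(\frac{1+e^{-\rho^2/4}}2\Big)^n\le e^{-n\rho^2/16}\le\frac\varepsilon{4T}.$$

Two classes with indices $r\ne r'$ differ by at least $m/(2\sqrt C)$ in coordinate $r$. Such competitors contribute at most $TCe^{-C/(32\delta^2)}\le\varepsilon/4$ for large $C$. A union bound gives ideal error at most $\varepsilon/2$, and hence actual error at most $\varepsilon$. This proves (2) of the theorem.

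**The error of a correction.** Let $S$ consist of the notes and all random seeds. The heads are constant, so the returned classifier is a function of $S$. The mutual information between $S$ and the collection of all signs is at most $kT$.

Let $x^*_{t,r}$ be an ideal test point of class $(t,r)$. It can be generated as
$$o_r+P_r(\rho X_{t,r}+\xi)+(I-P_rP_r^\top)^{1/2}\xi',$$
with $\xi'$ an independent standard normal vector. Lemma D.1 and data processing give $I(S;x^*_{t,r})\le4\rho^2I(S;X_{t,r})$.

Each sign occurs in two of the vectors $X_{t,r}$ in Case 1, and in $C$ of them in Case 2. Shearer's inequality gives
$$\frac1N\sum_{t,r}I(S;x^*_{t,r})\le\begin{cases}2k/(\delta^2C^2)&\text{in Case 1},\\8Lk/d&\text{in Case 2}.\end{cases}$$
When $k\le c(d+C^2)$, both bounds are at most $\varepsilon^2/2$.

By Pinsker's and Jensen's inequalities, replacing each pair $(S,x^*_{t,r})$ by an independent pair with the same marginals changes the average accuracy by at most $\varepsilon/2$. By (12), the marginal law of $x^*_{t,r}$ does not depend on $t$. After the replacement, the task is therefore named correctly with probability $1/T$. Undoing both replacements bounds the actual accuracy by $1/T+\varepsilon$. □

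## E Proofs of the scalar lower bounds

### E.1 Proof of Theorem 4.3: a degenerate simplex

We find a simplex at which the derivative of $\theta_\lambda$ has a kernel of dimension at least $k_*$. Let
$$\mathcal V=\{V\in\mathbb R^{C\times C}:V=V^\top,\ \operatorname{diag}V=0,\ V\mathbf 1=0\}.$$
This space has dimension $C(C-3)/2>0$.

**The derivative acts on $\mathcal V$ as a scalar.** Fix $a\ge0$, and freeze the head at $\theta_\lambda(a\Pi)=(w\Pi,0)$. Let $(G_1(M),G_2(M))$ be the left sides of (7), for tasks supported on the first $C$ coordinates. The other columns of $G_1$ vanish for such tasks.

By permutation symmetry, $\partial(G_1)_{js}/\partial M_{rl}$ at $a\Pi$ depends only on which of $j,s,r,l$ coincide. It is therefore a linear combination of products of Kronecker deltas. Contract such a product with $V_{rl}$. The result vanishes if $r$ is tied to $l$, or if either index is summed freely. The remaining products give $V_{js}$ or $V_{sj}$, and these are equal.

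The same argument gives zero for $G_2$. So the derivative of $(G_1,G_2)$ in a direction $V\in\mathcal V$ is $(\chi(a)V,0)$, where $\chi$ is a continuous scalar function.

**The scalar changes sign.** Let $V_r$ be row $r$ of $V$. Differentiate $G_1$, use $\Lambda=Cq\Pi$, and take the inner product with $V$:
$$\chi(a)\|V\|_F^2=Cq\|V\|_F^2-\sum_r\mathbb E\big[V_r^\top D(p)(wa\,V_r+w\sigma V\xi)\big].\tag{13}$$
In the $r$th term, $p=\operatorname{softmax}(wa\,e_r+w\sigma\xi)$. At $a=0$, we have $w=0$ and $q=1/C$, so $\chi(0)=1$.

Now let $a\to\infty$. By Lemma A.1, $w\to0$ and $wa\to\infty$. For $s\ne r$, the quantity $e^{wa}p_s$ tends to $1$ and is eventually dominated by $e^{2\sigma\|\xi\|}$. Every entry of $D(p)$ is at most $1-p_r$ in absolute value. Dominated convergence gives
$$e^{wa}q\to1,\qquad e^{wa}\,\mathbb E[D(p)]\to\sum_{s\ne r}(e_s-e_r)(e_s-e_r)^\top.$$
The same domination shows that the terms of (13) containing $w\sigma V\xi$ are $o(e^{-wa})$. Because $V_{rr}=0$, we obtain
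$$e^{wa}\chi(a)=C-wa(1+o(1))\to-\infty.$$
Hence $\chi(a_*)=0$ for some $a_*>0$.

**Antipodal tasks.** Put $M_0=a_*\Pi$. By the implicit function theorem, the derivative of $\theta_\lambda$ at $M_0$ vanishes on $\mathcal V$. By Lemma 3.1, it also vanishes on the translations $\mathbf 1v^\top$ with $Wv=0$. These form a space of dimension $d-C+1$ that meets $\mathcal V$ only at zero. The sum $\mathcal K$ of the two spaces has dimension $k_*$.

Apply Borsuk–Ulam to $V\mapsto\nu(M_0+V)$ on the sphere of radius $\tau$ in $\mathcal K$. This gives the equality in (5). In the Taylor expansion of $\theta_\lambda(M_0+V)-\theta_\lambda(M_0-V)$, the linear term vanishes and the quadratic terms cancel. This gives the inequality in (5).

Finally, hold the other tasks fixed. As $\tau\to0$, the two decoder inputs converge to the input for $M_0$ and differ by $O(\tau^3)$. Some cross-task Bayes weight vector differs between them by at least $2\tau/(\sigma^2\sqrt C)$. An exact decoder therefore cannot be locally Lipschitz. □

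### E.2 Proof of Theorem 4.4: discarded covariance

Write $x=(x_1,x_2)\in\mathbb R^N\times\mathbb R^{d-N}$, and index all classes by $j\le N$. Let $x_1$ have identity covariance, and let each task be the simplex $\Pi$ on its own block of $C$ coordinates. By Lemma A.1, the head trained on $x_1$ alone has weights $w\Pi$ on that block and zero biases. Here $w\ne0$ and $\Lambda=Cq\Pi$.

Put $\gamma=\lambda w/q\ne0$. Let $R\in\mathbb R^{N\times(d-N)}$ have rows $R_j$, with $R_1=0$. For class $j$, define
$$x_2=R^\top x_1-\gamma R_j+\xi',$$
where $\xi'$ is independent and standard normal. This model satisfies Assumption 2.1, and its covariance tends to $I$ as $R\to0$.

Extend each head by zero weights on $x_2$. Let $R^{(t)}$ consist of the rows of $R$ that belong to task $t$. The $x_2$ block of the left side of (7) is
$$C\lambda w\,\Pi R^{(t)}-\gamma\Lambda^\top R^{(t)}=0.$$
So the extended heads are optimal for every $R$, and they do not depend on $R$.

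The Bayes discriminator between classes $j$ and $1$ has $x_2$ coefficient $-\gamma R_j$. An exact correction must therefore assign different notes to different $R$. Its notes give a continuous injection from a small ball in $\mathbb R^{(N-1)(d-N)}$ into $\mathbb R^{kT}$. By Borsuk–Ulam, $kT\ge(N-1)(d-N)$. □
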